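# A short proof of strong convergence of an inertial method for split equality of monotone inclusion and $f$-fixed point problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Summary**

We give a short proof of the strong convergence theorem of Zegeye, Zegeye, Sangago, Boikanyo and Woldeamanuel for their inertial split equality algorithm. As in their paper, the iterates lie in reflexive Banach spaces, the Bregman distances come from strongly convex Legendre functions, and the step sizes are bounded away from zero. Two misprints in the algorithm are corrected, and examples show that this is necessary. The proof consists of one estimate and one weak compactness argument. It needs no preliminary bound on the iterates, no variational characterization of the Bregman projection, and no lemma of Maingé or Saejung–Yotkaew type. It also allows strong convexity of the conjugate functions to be weakened to uniform continuity of the gradients on bounded sets.

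**KEYWORDS:** inertial method, split equality problem, monotone inclusion, Bregman relatively $f$-nonexpansive mapping, Halpern iteration

## 1 | INTRODUCTION

Throughout, $E$ is a reflexive real Banach space, $E^*$ is its dual, and $\rightharpoonup$ denotes weak convergence. A convex, lower semicontinuous, Gâteaux differentiable function $f:E\to\mathbb R$ has the *Bregman distance*

$$D_f(y,x)=f(y)-f(x)-\langle y-x,\nabla f(x)\rangle .$$

We call $f$ *strongly convex with constant* $\mu>0$ if $D_f(y,x)\ge\frac\mu2\|y-x\|^2$ for all $x,y$, and *strongly coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In the latter case the Fenchel conjugate $f^*$ is finite everywhere, and $f$ is *Legendre* when $f^*$ is also Gâteaux differentiable. Then $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$ (see [5]). When $D_f(\cdot,x)$ has exactly one minimizer over a set $\Omega$, that point is the *Bregman projection* $P^f_\Omega(x)$.

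For $T:E\to E^*$, put $F_f(T)=\{p:Tp=\nabla f(p)\}$. Let $\widetilde F_f(T)$ be the set of weak limits of sequences $\{x_k\}$ with $\|Tx_k-\nabla f(x_k)\|\to0$. Following Wega and Zegeye [16], we call $T$ *Bregman relatively $f$-nonexpansive* if

$$\widetilde F_f(T)=F_f(T)\ne\emptyset\quad\text{and}\quad D_f(p,\nabla f^*(Tx))\le D_f(p,x)\quad\text{for all }x\in E,\ p\in F_f(T).\tag{1}$$

A mapping $B:E\to2^{E^*}$ is *monotone* if $\langle x-y,\xi-\zeta\rangle\ge0$ whenever $\xi\in Bx$ and $\zeta\in By$. It is *maximal monotone* if, moreover, it has no proper monotone extension. Its resolvent is $J^B_\lambda=(\nabla f+\lambda B)^{-1}\nabla f$.

In 2011, Moudafi [11] introduced split monotone inclusions in Hilbert spaces. In 2020, Izuchukwu et al. [8] gave a strongly convergent inertial method for a related Hilbert space problem. In 2023, Zegeye et al. [19] considered, in reflexive Banach spaces, the problem of finding a point of

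$$\Omega=\big\{(p,q):\ p\in F_f(T)\cap(A+B)^{-1}0,\ \ q\in F_g(G)\cap(C+D)^{-1}0,\ \ Sp=Kq\big\}.\tag{2}$$

Here $A,C$ are monotone, $B,D$ are maximal monotone, and $S,K$ are bounded and linear. Their algorithm combines the inertia of Polyak [12], the forward-backward-forward step of Tseng [15] and the anchoring of Halpern [7]. Their main result, [19, Theorem 1], states that it converges strongly to the Bregman projection of the anchor onto $\Omega$.

Their proof, the only one we know of, follows the usual plan for anchored methods. A first recursion shows that the iterates are bounded. A second recursion is then analysed by means of the variational inequality for the projection and a subsequence lemma of Saejung and Yotkaew [14]. The general theorem of Aoyama et al. [1, Theorem 4.1], for non-inertial iterations and the squared norm, follows the same plan with the lemma of Maingé [10]. A subsequence lemma also underlies the recent finite-dimensional analysis of Barros et al. [4].

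**Question 1.** Can the theorem of [19] be obtained directly from a single recursion, without first bounding the iterates and without these tools?

We show that it can, with the algorithm corrected as in Remark 1. The point is to treat the anchoring step by an identity instead of a convexity inequality. Let $\varphi$ be the Bregman distance to the anchor and let $\mathbf p$ minimize $\varphi$ over $\Omega$. The identity gives a recursion whose forcing term is, up to a null sequence,

$$\varphi(\mathbf p)-\varphi(\mathbf x_{n+1})-cR_n/\alpha_n ,$$

where $R_n\ge0$ collects the residuals and $\alpha_n\to0$ is the anchoring weight. Along indices at which this term is at least $\varepsilon>0$, the points $\mathbf x_{n+1}$ are automatically bounded and the residuals tend to zero. If there were infinitely many such indices, a weak cluster point would be a solution closer to the anchor than $\mathbf p$.

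The ingredients have precedents. The closest argument we know is that of Khatibzadeh and Mohebbi [9, Theorem 2.3] in Hadamard spaces (see also Saejung [13]). It uses minimality of the projection in place of a variational inequality, but it first proves boundedness and then applies the lemma of [14]. We recall the device of dividing residuals by $\alpha_n$ from work on self-adaptive methods in Hilbert spaces, such as Yao et al. [18]. Lemma 1(iii) is a dual form of the bias–variance identity for Bregman distances [3]. Estimate (9) is the Bregman form of Tseng's estimate, also used in [19], and the last lines of the main proof are the elementary case of Xu's lemma [17]. Our contribution is the arrangement in which one inequality supplies the compactness, the vanishing of the residuals and the identification of the limit.

## 2 | PRELIMINARIES

Besides the inversion formula for $\nabla f$, we use two textbook facts. Bounded sequences in a reflexive space have weakly convergent subsequences, and lower semicontinuous convex functions are weakly lower semicontinuous.

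**Lemma 1.** *Let $h:E\to\mathbb R$ be Gâteaux differentiable and strongly convex with constant $\mu$, and write $\hat z=\nabla h(z)$. For points of $E$, the following hold.*

(i) $\frac\mu2\|q-z\|^2\le D_h(q,z)\le\frac1{2\mu}\|\hat q-\hat z\|^2$. *In particular,* $\mu\|q-z\|\le\|\hat q-\hat z\|$.

(ii) $D_h(p,v)\le D_h(p,z)+\langle q-p,\hat v-\hat z\rangle+\frac1{2\mu}\|\hat v-\hat q\|^2-\frac\mu2\|q-z\|^2$.

(iii) *If $\hat q=\sum_{i=1}^k\omega_i\hat z_i$ and $\sum_{i=1}^k\omega_i=1$, then* $D_h(p,q)=\sum_{i=1}^k\omega_i\,[D_h(p,z_i)-D_h(q,z_i)]$.

*Proof.* The lower bound in (i) is strong convexity. For the upper bound,

$$D_h(q,z)=\langle q-z,\hat q-\hat z\rangle-D_h(z,q)\le\|q-z\|\,\|\hat q-\hat z\|-\tfrac\mu2\|q-z\|^2\le\tfrac1{2\mu}\|\hat q-\hat z\|^2 .$$

Next, the quantity

$$D_h(p,z)-D_h(q,z)=h(p)-h(q)+\langle q-p,\hat z\rangle$$

is affine in $\hat z$ and equals $D_h(p,q)$ at $z=q$. This gives (iii). Subtracting its value at $z$ from its value at $v$ gives

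$$D_h(p,v)=D_h(p,z)+\langle q-p,\hat v-\hat z\rangle+D_h(q,v)-D_h(q,z),$$

and (ii) follows from (i). $\square$

The next lemma is classical. We include a direct proof, in the manner of Brézis, Crandall and Pazy [6], so that no theorem on maximality of sums is needed.

**Lemma 2.** *Let $A:E\to E^*$ be monotone, continuous and bounded on bounded sets, and let $B:E\to2^{E^*}$ be maximal monotone. If $y_k\rightharpoonup y$, $s_k\in(A+B)y_k$ and $\|s_k\|\to0$, then $0\in(A+B)y$.*

*Proof.* Passing to a subsequence, assume $Ay_k\rightharpoonup\xi$. For $e,e'\in E$ and $b\in Be$, monotonicity gives

$$0\le\langle y_k-e',Ay_k-Ae'\rangle+\langle y_k-e,s_k-Ay_k-b\rangle .$$

The two terms $\pm\langle y_k,Ay_k\rangle$ cancel, so we may pass to the limit:

$$0\le\langle y-e',\xi-Ae'\rangle+\langle y-e,-\xi-b\rangle .$$

Taking $e'=y$ and using maximality, we get $-\xi\in By$. Now take $(e,b)=(y,-\xi)$ and $e'=y-tv$ with $t>0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle v,\xi-Ay\rangle\ge0$ for all $v\in E$. Hence $\xi=Ay$. $\square$

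## 3 | MAIN RESULTS

**Assumptions**

- **(A1)** $E_1,E_2,E_3$ are reflexive real Banach spaces, and $J_{E_3}$ is the normalized duality mapping of $E_3$. Thus $j\in J_{E_3}(v)$ means $\langle v,j\rangle=\|v\|^2=\|j\|^2$.
- **(A2)** $f:E_1\to\mathbb R$ and $g:E_2\to\mathbb R$ are lower semicontinuous, strongly coercive Legendre functions, both strongly convex with constant $\mu$. Their gradients are uniformly continuous on bounded sets.
- **(A3)** $T:E_1\to E_1^*$ is Bregman relatively $f$-nonexpansive, and $G:E_2\to E_2^*$ is Bregman relatively $g$-nonexpansive.
- **(A4)** $A:E_1\to E_1^*$ and $C:E_2\to E_2^*$ are monotone, continuous and bounded on bounded sets.
- **(A5)** $B:E_1\to2^{E_1^*}$ and $D:E_2\to2^{E_2^*}$ are maximal monotone.
- **(A6)** $S:E_1\to E_3$ and $K:E_2\to E_3$ are bounded and linear.
- **(A7)** The set $\Omega$ in (2) is nonempty.
- **(A8)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
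- **(A9)** $r_n>0$ and $r_n/\alpha_n\to0$.

The hypotheses of [19] imply these. Only (A2) and (A4) need comment. In [19], $f^*$ and $g^*$ are strongly convex, so Lemma 1(i), applied to them, shows that $\nabla f$ and $\nabla g$ are Lipschitz. Also, $A$ and $C$ are uniformly continuous there, and hence bounded on bounded sets. Indeed, if $\|Au-Av\|\le1$ whenever $\|u-v\|\le\delta$, then subdividing the segment $[0,u]$ gives $\|Au\|\le\|A0\|+1+\|u\|/\delta$.

**Algorithm 3.1** (Zegeye et al. [19])

**Initialization:** Fix an anchor $(x,w)$ and starting points $(x_0,w_0),(x_1,w_1)$ in $E_1\times E_2$. Fix $\beta\in(0,1)$, $\theta\in(0,\mu)$ and $\sigma,\rho,\eta,\lambda_1,\delta_1>0$. For $n\ge1$, perform the following steps.

**Step 0:** Take $\sigma_n\in[0,\sigma]$ with
$$\sigma_n\big(\|\nabla f(x_n)-\nabla f(x_{n-1})\|+\|\nabla g(w_n)-\nabla g(w_{n-1})\|\big)\le r_n .$$

**Step 1:** Put
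$$\begin{aligned}a_n&=\nabla f^*\big(\nabla f(x_n)+\sigma_n(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\ b_n&=\nabla g^*\big(\nabla g(w_n)+\sigma_n(\nabla g(w_n)-\nabla g(w_{n-1}))\big).\end{aligned}$$

**Step 2:** Let $j_n\in J_{E_3}(Sa_n-Kb_n)$. If $Sa_n=Kb_n$, put $\gamma_n=\rho$. Otherwise take $\gamma_n\in[\rho,\rho+1]$ with
$$\gamma_n\big(\|S^*j_n\|^2+\|K^*j_n\|^2\big)\le\tfrac\mu2\|Sa_n-Kb_n\|^2 .$$

**Step 3:** Put
$$d_n=\nabla f^*\big(\nabla f(a_n)-\gamma_nS^*j_n\big),\qquad e_n=\nabla g^*\big(\nabla g(b_n)+\gamma_nK^*j_n\big).$$

**Step 4:** Put
$$y_n=J^B_{\lambda_n}\nabla f^*\big(\nabla f(d_n)-\lambda_nAd_n\big),\qquad z_n=J^D_{\delta_n}\nabla g^*\big(\nabla g(e_n)-\delta_nCe_n\big).$$

**Step 5:** Put
$$\begin{aligned}u_n&=\nabla f^*\big(\nabla f(y_n)-\lambda_n(Ay_n-Ad_n)\big),\\ v_n&=\nabla g^*\big(\nabla g(z_n)-\delta_n(Cz_n-Ce_n)\big),\\ x_{n+1}&=\nabla f^*\big(\alpha_n\nabla f(x)+(1-\alpha_n)[\beta\nabla f(u_n)+(1-\beta)Tu_n]\big),\\ w_{n+1}&=\nabla g^*\big(\alpha_n\nabla g(w)+(1-\alpha_n)[\beta\nabla g(v_n)+(1-\beta)Gv_n]\big).\end{aligned}$$

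**Step 6:** Take $\lambda_{n+1}\in[\eta,\lambda_n]$ and $\delta_{n+1}\in[\eta,\delta_n]$ with
$$\lambda_{n+1}\|Ay_n-Ad_n\|\le\theta\|y_n-d_n\|,\qquad\delta_{n+1}\|Cz_n-Ce_n\|\le\theta\|z_n-e_n\| .$$

**Remark 1.** We have cleared the denominators in the parameter rules and corrected two misprints in the version of [19] available to us.

(a) There, the bound by $r_n$ in Step 0 is imposed only when $x_n\ne x_{n-1}$ *and* $w_n\ne w_{n-1}$. The word must be *or*.

(b) There, the second resolvent in Step 4 has index $\lambda_n$ instead of $\delta_n$.

The corrected forms are the ones used in the proof in [19], at inequalities (32) and (39). Section 5 shows that the theorem is false if either misprint is taken literally.

As in [19], the theorem concerns sequences generated by the algorithm, so it presupposes that the choices in Steps 2 and 6 can be made for every $n$. This holds, for example, if $2\rho(\|S\|^2+\|K\|^2)\le\mu$, the mappings $A,C$ are $M$-Lipschitz, and $\eta\le\min\{\lambda_1,\delta_1,\theta/M\}$. We do not assume these sufficient conditions.

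We work in $E=E_1\times E_2$ with $\|(a,b)\|^2=\|a\|^2+\|b\|^2$, and put

$$h(a,b)=f(a)+g(b),\qquad L(a,b)=Sa-Kb .$$

Then $h$ is strongly convex with constant $\mu$, and $L^*j=(S^*j,-K^*j)$. A hat denotes the image under $\nabla h=(\nabla f,\nabla g)$. Write

$$\mathbf x=(x,w),\quad\mathbf x_n=(x_n,w_n),\quad\mathbf a_n=(a_n,b_n),\quad\mathbf d_n=(d_n,e_n),$$
$$\mathbf y_n=(y_n,z_n),\quad\mathbf u_n=(u_n,v_n),\quad\mathbf t_n=\big(\nabla f^*(Tu_n),\nabla g^*(Gv_n)\big).$$

Fix $\kappa\in(\theta,\mu)$. The sequences $\{\lambda_n\}$ and $\{\delta_n\}$ are nonincreasing with positive limits, so $\lambda_n/\lambda_{n+1}\to1$ and $\delta_n/\delta_{n+1}\to1$. Hence the rules in Steps 0, 2 and 6 give, for all large $n$,

$$\|\hat{\mathbf a}_n-\hat{\mathbf x}_n\|\le r_n,\qquad\|\hat{\mathbf d}_n-\hat{\mathbf a}_n\|^2\le\tfrac{\mu\gamma_n}2\|L\mathbf a_n\|^2,\qquad\|\hat{\mathbf u}_n-\hat{\mathbf y}_n\|\le\kappa\|\mathbf y_n-\mathbf d_n\| .\tag{3}$$

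Step 4 says that $\nabla f(d_n)-\lambda_nAd_n-\nabla f(y_n)\in\lambda_nBy_n$. Adding $\lambda_nAy_n$, and arguing likewise in $E_2$, we get

$$\hat{\mathbf d}_n-\hat{\mathbf u}_n\in\lambda_n(A+B)y_n\times\delta_n(C+D)z_n .\tag{4}$$

Finally, put $\varphi=D_h(\cdot,\mathbf x)$ and

$$R_n=\|L\mathbf a_n\|^2+\|\mathbf y_n-\mathbf d_n\|^2+\|\mathbf x_{n+1}-\mathbf u_n\|^2+\|\mathbf x_{n+1}-\mathbf t_n\|^2 .\tag{5}$$

**Lemma 3.** *Assume (A1)–(A9). Let $\mathbf p\in\Omega$ and $V=D_h(\mathbf p,\cdot)$. There is $c>0$ such that, for all large $n$,*

$$V(\mathbf x_{n+1})\le\Big(1-\frac{\alpha_n}2\Big)V(\mathbf x_n)+\alpha_n\big[\varphi(\mathbf p)-\varphi(\mathbf x_{n+1})\big]-cR_n+\frac{2r_n^2}{\mu\alpha_n}.\tag{6}$$

*Proof.* Take $n$ so large that (3) holds and $\alpha_n\le\frac12$. We apply Lemma 1(ii) three times, each time with the corresponding bound in (3).

First take $(q,z,v)=(\mathbf x_n,\mathbf x_n,\mathbf a_n)$. Since $r_n\|\mathbf x_n-\mathbf p\|\le\frac{\mu\alpha_n}4\|\mathbf x_n-\mathbf p\|^2+\frac{r_n^2}{\mu\alpha_n}$, we obtain

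$$V(\mathbf a_n)\le V(\mathbf x_n)+r_n\|\mathbf x_n-\mathbf p\|+\frac{r_n^2}{2\mu}\le\Big(1+\frac{\alpha_n}2\Big)V(\mathbf x_n)+\frac{2r_n^2}{\mu\alpha_n}.\tag{7}$$

Next take $(q,z,v)=(\mathbf a_n,\mathbf a_n,\mathbf d_n)$. As $\hat{\mathbf d}_n-\hat{\mathbf a}_n=-\gamma_nL^*j_n$ and $L\mathbf p=0$, the pairing equals $-\gamma_n\|L\mathbf a_n\|^2$. Thus

$$V(\mathbf d_n)\le V(\mathbf a_n)-\gamma_n\|L\mathbf a_n\|^2+\frac{\gamma_n}4\|L\mathbf a_n\|^2\le V(\mathbf a_n)-\frac{3\rho}4\|L\mathbf a_n\|^2 .\tag{8}$$

Then take $(q,z,v)=(\mathbf y_n,\mathbf d_n,\mathbf u_n)$. By (4) and the monotonicity of $A+B$ and $C+D$, we have $\langle\mathbf y_n-\mathbf p,\hat{\mathbf u}_n-\hat{\mathbf d}_n\rangle\le0$. Thus

$$V(\mathbf u_n)\le V(\mathbf d_n)-\frac{\mu^2-\kappa^2}{2\mu}\|\mathbf y_n-\mathbf d_n\|^2 .\tag{9}$$

By Step 5, $\hat{\mathbf x}_{n+1}=\alpha_n\hat{\mathbf x}+(1-\alpha_n)[\beta\hat{\mathbf u}_n+(1-\beta)\hat{\mathbf t}_n]$, and by (1), $V(\mathbf t_n)\le V(\mathbf u_n)$. Lemma 1(iii) therefore yields

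$$\begin{aligned}V(\mathbf x_{n+1})\le{}&\alpha_n\big[\varphi(\mathbf p)-\varphi(\mathbf x_{n+1})\big]\\&+(1-\alpha_n)\big[V(\mathbf u_n)-\beta D_h(\mathbf x_{n+1},\mathbf u_n)-(1-\beta)D_h(\mathbf x_{n+1},\mathbf t_n)\big].\end{aligned}$$

Insert (7)–(9) and bound the last two distances from below by strong convexity. Since $(1-\alpha_n)(1+\frac{\alpha_n}2)\le1-\frac{\alpha_n}2$ and $\frac12\le1-\alpha_n\le1$, we get (6) with

$$c=\frac12\min\Big\{\frac{3\rho}4,\ \frac{\mu^2-\kappa^2}{2\mu},\ \frac{\mu\beta}2,\ \frac{\mu(1-\beta)}2\Big\}.\qquad\square$$

**Theorem 1.** *Under (A1)–(A9), every sequence $\{(x_n,w_n)\}$ generated by Algorithm 3.1 converges strongly to the point $P^h_\Omega(x,w)$ of $\Omega$.*

*Proof.* The set $\Omega$ is weakly sequentially closed, by (1), Lemma 2 with $s_k=0$, and the weak continuity of $L$. The function $\varphi\ge0$ is weakly lower semicontinuous and, by strong convexity, has bounded sublevel sets. So $\varphi$ attains its minimum over $\Omega$. Let $\mathbf p$ be any minimizer, and take $V$ and $c$ from Lemma 3.

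Fix $\varepsilon>0$. We claim that only finitely many $n$ satisfy

$$\varphi(\mathbf x_{n+1})+\frac{cR_n}{\alpha_n}\le\varphi(\mathbf p)-\varepsilon .\tag{10}$$

Suppose otherwise, and let $n\to\infty$ through such indices. Both terms on the left are nonnegative. Hence $\{\mathbf x_{n+1}\}$ is bounded along these indices, and $R_n\le\alpha_n\varphi(\mathbf p)/c\to0$. After passing to a subsequence, $\mathbf x_{n+1}\rightharpoonup\mathbf z=(\bar x,\bar w)$, and

$$\varphi(\mathbf z)\le\varphi(\mathbf p)-\varepsilon .\tag{11}$$

By (5), (3) and Lemma 1(i), the differences

$$\mathbf x_{n+1}-\mathbf t_n,\quad\mathbf x_{n+1}-\mathbf u_n,\quad\mathbf u_n-\mathbf y_n,\quad\mathbf y_n-\mathbf d_n,\quad\mathbf d_n-\mathbf a_n$$

tend to $0$ in norm. So $\mathbf t_n,\mathbf u_n,\mathbf y_n,\mathbf d_n,\mathbf a_n$ are bounded and converge weakly to $\mathbf z$. By (A2), $\hat{\mathbf u}_n-\hat{\mathbf t}_n\to0$ and $\hat{\mathbf d}_n-\hat{\mathbf u}_n\to0$ in norm. We now check the conditions in (2).

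- Since $\hat{\mathbf t}_n=(Tu_n,Gv_n)$, condition (1) gives $\bar x\in F_f(T)$ and $\bar w\in F_g(G)$.
- Since $\lambda_n,\delta_n\ge\eta$, inclusion (4) and Lemma 2 give $0\in(A+B)\bar x$ and $0\in(C+D)\bar w$.
- Since $L\mathbf a_n\to0$, we have $L\mathbf z=0$.

Thus $\mathbf z\in\Omega$, and (11) contradicts the minimality of $\mathbf p$. The claim is proved.

For all $n$ from some $N$ on, (6) holds, (10) fails, and $\frac2\mu(r_n/\alpha_n)^2\le\varepsilon$. For these $n$ we have $V(\mathbf x_{n+1})\le(1-\frac{\alpha_n}2)V(\mathbf x_n)+2\varepsilon\alpha_n$, that is,

$$V(\mathbf x_{n+1})-4\varepsilon\le\Big(1-\frac{\alpha_n}2\Big)\big(V(\mathbf x_n)-4\varepsilon\big).$$

By (A8), $\prod_{n\ge N}(1-\frac{\alpha_n}2)=0$, so iteration gives $\limsup_nV(\mathbf x_n)\le4\varepsilon$. As $\varepsilon$ was arbitrary,

$$\tfrac\mu2\|\mathbf x_n-\mathbf p\|^2\le V(\mathbf x_n)\to0 .$$

Every minimizer of $\varphi$ over $\Omega$ is therefore the limit of $\{\mathbf x_n\}$. So the minimizer is unique, and $\mathbf p=P^h_\Omega(x,w)$. $\square$

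## 4 | APPLICATION

Theorem 1 contains [19, Theorem 1], read as in Remark 1, and hence all its special cases. Because the conjugates need not be strongly convex, it also covers the following setting.

**Corollary 1.** *Let $1<m\le2$, $E_1=E_2=\ell_m$, $f=g=\frac12\|\cdot\|_m^2$ and $\mu=m-1$. Let $E_3$ be a reflexive real Banach space, and assume (A3)–(A9). Then every sequence generated by Algorithm 3.1 converges strongly to $P^h_\Omega(x,w)$.*

*Proof.* The function $\frac12\|\cdot\|_m^2$ is strongly convex with constant $m-1$ (see [2]). Its conjugate is $\frac12\|\cdot\|_{m'}^2$, where $\frac1m+\frac1{m'}=1$. Both $\ell_m$ and $\ell_{m'}$ are uniformly smooth. So $f$ is a strongly coercive Legendre function whose gradient, the duality mapping, is uniformly continuous on bounded sets. Thus (A2) holds and Theorem 1 applies. $\square$

For $m<2$, the hypotheses of [19, Theorem 1] fail in this setting. Indeed, for $\xi_t=(1,t,0,\dots)$,

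$$D_{f^*}(\xi_t,\xi_0)=\tfrac12(1+|t|^{m'})^{2/m'}-\tfrac12=o(t^2)\qquad(t\to0),$$

so $f^*$ is not strongly convex.

## 5 | EXAMPLES

We show that both corrections in Remark 1 are needed. In both examples, take

- $E_1=E_2=E_3=\mathbb R$ and $f=g=\frac12|\cdot|^2$;
- $T=G=I$, $S=K=0$ and $A=B=0$;
- $x=w=x_0=w_0=w_1=0$ and $x_1=1$;
- $\alpha_n=\frac1{n+1}$, $r_n=\alpha_n^2$, $\beta=\theta=\frac12$, $\mu=\rho=\eta=1$ and $\sigma=6$.

With $C$ and $D$ as below, all the assumptions of [19] hold.

**Example 1.** Let $C=D=0$ and $\lambda_n=\delta_n=1$. Then $w_n=0$ for all $n$, so the uncorrected Step 0 permits $\sigma_n=6$. This gives $x_{n+1}=(1-\alpha_n)(7x_n-6x_{n-1})$. If $x_n\ge2x_{n-1}\ge0$, then $x_{n+1}\ge2x_n$. By induction, $x_n\to\infty$.

**Example 2.** Let $C\equiv-1$, $D=I$, $\sigma_n=0$, $\lambda_n=2$ and $\delta_n=1$. Then $\Omega=\mathbb R\times\{1\}$. The uncorrected Step 4 gives $w_{n+1}=(1-\alpha_n)(w_n+1)/3$. Hence $0\le w_n\le\frac12$ for all $n$, and the iterates do not approach $\Omega$.

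## 6 | CONCLUSION

The convergence theorem of [19], with two misprints corrected, follows from the single estimate (6). The term $-\alpha_n\varphi(\mathbf x_{n+1})$, which the usual convexity bound discards, confines the iterates at exactly those indices where compactness is needed. It also identifies the limit by minimality alone. Boundedness of the whole sequence becomes a consequence of the theorem, and strong convexity of $f^*$ and $g^*$ can be replaced by uniform continuity of $\nabla f$ and $\nabla g$ on bounded sets.

## References

1. Aoyama K, Kimura Y, Kohsaka F, *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*. arXiv:1202.1628, 2012.
2. Ball K, Carlen EA, Lieb EH, *Sharp uniform convexity and smoothness inequalities for trace norms*. Invent. Math. 1994; 115: 463-482.
3. Banerjee A, Merugu S, Dhillon IS, Ghosh J, *Clustering with Bregman divergences*. J. Mach. Learn. Res. 2005; 6: 1705-1749.
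4. Barros P, Guigues V, Behling R, Santos L-R, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*. arXiv:2601.14451, 2026.
5. Bauschke HH, Borwein JM, Combettes PL, *Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces*. Commun. Contemp. Math. 2001; 3(4): 615-647.
6. Brézis H, Crandall MG, Pazy A, *Perturbations of nonlinear maximal monotone sets in Banach space*. Comm. Pure Appl. Math. 1970; 23: 123-144.
7. Halpern B, *Fixed points of nonexpanding maps*. Bull. Amer. Math. Soc. 1967; 73: 957-961.
8. Izuchukwu C, Ogwo GN, Mewomo OT, *An inertial method for solving generalized split feasibility problems over the solution set of monotone variational inclusions*. Optimization 2020; doi:10.1080/02331934.2020.1808648.
9. Khatibzadeh H, Mohebbi V, *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*. arXiv:1611.02979, 2016.
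10. Maingé PE, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*. Set-Valued Anal. 2008; 16: 899-912.
11. Moudafi A, *Split monotone variational inclusions*. J. Optim. Theory Appl. 2011; 150: 275-283.
12. Polyak BT, *Some methods of speeding up the convergence of iteration methods*. USSR Comput. Math. Math. Phys. 1964; 4(5): 1-17.
13. Saejung S, *Halpern's iteration in CAT(0) spaces*. Fixed Point Theory Appl. 2010; Article ID 471781.
14. Saejung S, Yotkaew P, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*. Nonlinear Anal. 2012; 75(2): 742-750.
15. Tseng P, *A modified forward-backward splitting method for maximal monotone mappings*. SIAM J. Control Optim. 2000; 38(2): 431-446.
16. Wega GB, Zegeye H, *Convergence theorems of common solutions of variational inequality and $f$-fixed point problems in Banach spaces*. Appl. Set-Valued Anal. Optim. 2021; 3(1): 55-73.
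17. Xu HK, *Iterative algorithms for nonlinear operators*. J. London Math. Soc. 2002; 66: 240-256.
18. Yao Y, Liou YC, Postolache M, *Self-adaptive algorithms for the split problem of the demicontractive operators*. Optimization 2018; 67(9): 1309-1319.
19. Zegeye SB, Zegeye H, Sangago MG, Boikanyo OA, Woldeamanuel ST, *An inertial method for a solution of split equality of monotone inclusion and the $f$-fixed point problems in Banach spaces*. Math. Methods Appl. Sci. 2023; 46(2): 2884-2905.
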